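# Label Complexity of Pool-based Active Learning by Counting: A Short Proof of the Finite Blocklength Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the lower bound on label complexity stated by Sugiyama and Uchida (2026a) for pool-based active learning (AL). The proof counts joint types of pools and selected subsets, applies Chebyshev's inequality, and takes a limit point. It needs neither tilted information nor a central limit theorem, and it yields a stronger inequality. We work under two conventions taken from the original proof: each pool receives its own hypothesis, and $n$ selected samples form one of at most $2^{bn}$ codewords. The bound is false if either is dropped. In particular, it is false under the literal definitions of the original main text. The short proof uses the units of the original proof, namely nats for information and bits for samples. We also treat the sharper inequality in which both are measured in bits, and show that the stated remainder then requires a nondegeneracy condition.

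## 1. Introduction

In pool-based active learning, a learner sees a finite pool of instances and chooses which ones to label. Label complexity is the least number of labels with which a target error can be reached. Classical analyses bound it through the hypothesis set, for example by the disagreement coefficient (Hanneke, 2007).

Sugiyama and Uchida (2026a), hereafter [SU], instead fix the learning algorithm and regard selection as the encoder of a noisy lossy compression system. Their main result, [SU, Theorem 4.4], bounds the label rate for $k$ pools from below by a rate-distortion function plus a dispersion term of order $k^{-1/2}$. Its proof combines a one-shot converse for tilted information, a tensorization step, the Berry–Esseen theorem and a Taylor expansion.

However, that argument has a gap. The one-shot converse concerns the hypotheses produced by the strategy under test. In [SU, Appendix C.2] it is applied to independent hypotheses produced by the optimal single-pool strategy, and these two laws need not agree. The statement also depends on conventions that appear explicitly only in the proofs.

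Our first contribution is a complete proof under those conventions (Theorem 4.2). The entire argument is Appendices A.1 and A.2, and it uses no result of [SU] and no source coding theorem. A two-point example shows that the conventions cannot be omitted (Proposition 3.1).

Our second contribution concerns units. The short proof retains a factor $\log 2$ that [SU] discard. For readers who understand their theorem with all quantities in bits, Theorem 4.3 derives that sharper bound from the same counting lemma. In a degenerate case its remainder is larger than the one in [SU], and Proposition 4.4 shows that this is unavoidable. Neither result is needed for Theorem 4.2.

## 2. Preliminary

### 2.1 Pool-based AL

Let $(W_1,U_1),\dots,(W_k,U_k)$ be i.i.d. The variable $W_i$ indexes a data distribution, and the pool $U_i$ consists of $m$ independent labeled samples from it. As in [SU], one sample is described by $b$ bits, so a pool takes finitely many values. We write $P$ for the law of one pool.

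A *selection strategy* is a randomized map from $U^k$ to $T^k=(T_1,\dots,T_k)$ with $T_i\subseteq U_i$. Samples are counted with multiplicity. A learning algorithm $\mathcal A$ is a Markov kernel from training sets to hypotheses, and $\mathsf d(w;h)$ is the distortion of the hypothesis $h$ on $w$. The spaces of $w$ and $h$ need not be finite.

An *$(n,d,\epsilon)$ selection* is a strategy with $\sum_i|T_i|=n$ for which the distortion, averaged over the $k$ pools, exceeds $d$ with probability at most $\epsilon$. The minimum rate is
$$
R_k(d,\epsilon):=\frac bk\min\{n:\text{an }(n,d,\epsilon)\text{ selection exists}\},
$$
with $\min\emptyset=\infty$. We fix $m$ and $\mathcal A$ and omit them from the notation.

### 2.2 The Lower Bound of Sugiyama and Uchida

A strategy for one pool, with no restriction on $|T|$, defines a Markov chain $W\to U\to T\to H$. The rate-distortion function is
$$
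R(d):=\inf\{I(U;H):\ \mathbb E[\mathsf d(W;H)]\le d\},\tag{1}
$$
where the infimum is over these strategies. It is nonincreasing. It is also convex, since strategies can be mixed and mutual information is convex in the channel.

As in [SU, Definition 4.2], the dispersion is defined at levels $d$ where $\lambda:=-R'(d)$ exists and is positive. For an optimal strategy, put
$$
\tilde\jmath:=\log\frac{P_{U|H}(U|H)}{P(U)}+\lambda\big(\mathsf d(W;H)-d\big),\qquad V:=\operatorname{Var}(\tilde\jmath).
$$

The assumptions of [SU] are the following.

- **(I)** $0\le\mathsf d\le L$ for some constant $L$.
- **(II)** $d_{\min}:=\inf\{d:R(d)<\infty\}$ is finite.
- **(III)** The infimum in (1) is attained with mean distortion exactly $d$.
- **(IV)** $d_{\min}<d<d_{\max}:=\sup\{d:R(d)>0\}$, and $0<\epsilon<1$.
- **(V)** $\mathbb E|\tilde\jmath|^3<\infty$.

Let $Q$ be the standard Gaussian tail function. The assertion of [SU, Theorem 4.4] is
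$$
R_k(d,\epsilon)\ \ge\ R(d)+\sqrt{\frac Vk}\,Q^{-1}(\epsilon)+O\Big(\frac{\log k}{k}\Big).\tag{2}
$$
[SU] introduce the leading term as an operational limit and then identify it with (1). Their proof works with (1), and so do we. We neither use nor claim that identification.

**Units.** Logarithms are natural unless stated otherwise. This agrees with [SU, Appendix C.1], where $e$ raised to the information density is the likelihood ratio, and where the step $e^{-bn}\le2^{-bn}$ passes between the two units.

## 3. Proposed Approach

### 3.1 Idea of the Proof

Run a good strategy once, and record how often each pair (pool, selected subset) occurs. These frequencies almost define a strategy for a single pool. Its mean distortion is at most about $d$, by the law of large numbers. Its mutual information is at most about $(bn/k)\log2$, by counting.

Hence $bn/k$ is asymptotically at least $R(d)/\log 2$. This exceeds $R(d)$ by a positive constant, which absorbs the other terms of (2).

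### 3.2 Conventions for Several Pools

The right side of (2) involves $\mathcal A$ only on sets of at most $m$ samples. A rule is therefore needed for how $\mathcal A$ acts on many pools. We adopt the following two conventions.

- **(P) One hypothesis per pool.** The hypotheses $H_i=\mathcal A(T_i)$ are produced by independent runs of $\mathcal A$, and the distortion is $\frac1k\sum_i\mathsf d(W_i;H_i)$.
- **(C) Codeword count.** For a selection with $n$ labels, $T^k$ takes at most $2^{bn}$ values.

The per-pool hypotheses and this distortion appear at the start of the proof in [SU, Appendix C.2]. The product form is written there for the optimal strategy. We state it as a property of $\mathcal A$, because a converse must cover every strategy.

Convention (C) is the count used in the last step of [SU, Appendix C.1]. It holds automatically if the number of labels taken from each pool is fixed in advance. Under both conventions, each $T_i$ may still depend on all $k$ pools.

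The next proposition shows that neither convention can be dropped. Its proof is in Appendix B.1.

**Proposition 3.1.** *There is a problem with $b=m=1$ that satisfies (I)–(V), has $V>0$, and has the following properties.*

1. *Suppose one hypothesis is trained on all selected samples, as in the main text of [SU]. Then $R_k(d,\epsilon)=O(1/k)$, even under (C), so (2) fails. For $\epsilon<1/2$, it also fails with the operational limit as its leading term.*
2. *Suppose (P) holds but (C) is not imposed. Then $\limsup_kR_k(d,\epsilon)<R(d)$, so (2) fails.*

From now on, (P) and (C) are part of the definition of a selection.

### 3.3 Additional Notation

Let $\Omega:=\{(u,t):P(u)>0,\ t\subseteq u\}$, which is a finite set. For a distribution $\mu$ on $\Omega$, we write $\mu_U$ and $\mu_T$ for its marginals, and $\mu f$ for the mean of a function $f$.

Let $\rho(u,t)$ and $v(u,t)$ be the mean and variance of $\mathsf d(W;H)-d$ when $W\sim P_{W|U=u}$ and $H\sim\mathcal A(t)$ are independent.

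## 4. Theoretical Analysis

We first introduce the quantities used in the proof, and then bound label complexity and generalization error.

### 4.1 Definition of Key Concepts

**Joint type.** Let $\pi$ be the empirical distribution of $(U_1,T_1),\dots,(U_k,T_k)$. Then
$$
\frac1k\sum_{i=1}^k\mathsf d(W_i;H_i)-d=\pi\rho+N,\qquad N:=\frac1k\sum_{i=1}^k\xi_i,\tag{3}
$$
where $\xi_i:=\mathsf d(W_i;H_i)-d-\rho(U_i,T_i)$.

A strategy sees only $U^k$, so the law of $W^k$ given $(U^k,T^k)$ is $\prod_iP_{W|U=U_i}$. By (P), the $\xi_i$ are therefore independent and centered given $(U^k,T^k)$. They satisfy $|\xi_i|\le L$ and have conditional variances $v(U_i,T_i)$.

**Information in a selection.** Define
$$
F(\mu):=\sum_{(u,t)\in\Omega}\mu(u,t)\log\frac{\mu(u|t)}{P(u)},\qquad
R_{\rm sel}(d):=\min\{F(\mu):\mu_U=P,\ \mu\rho\le0\}.
$$
The function $F$ is continuous on the simplex, being a linear function minus a conditional entropy.

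If $\mu_U=P$, then $\mu(t|u)$ is a single-pool strategy with mean distortion $d+\mu\rho$ and with $I(U;T)=F(\mu)$. Data processing gives $I(U;T)\ge I(U;H)$. Thus
$$
F(\mu)\ge R(d+\mu\rho)\quad\text{whenever }\mu_U=P,\qquad\text{and so}\qquad R_{\rm sel}(d)\ge R(d).\tag{4}
$$

### 4.2 Lower Bound of Label Complexity

We begin with a standard estimate from the method of types. It says that the joint type rarely shows more information than the codeword can carry. The proof is in Appendix A.1.

**Lemma 4.1.** *If $T^k$ takes at most $e^{kr}$ values, then for every $\gamma>0$,*
$$
\mathbb P[F(\pi)>r+\gamma]\le(k+1)^{|\Omega|}e^{-k\gamma}.
$$

The main theorem follows from this lemma and Chebyshev's inequality. The proof is in Appendix A.2.

**Theorem 4.2.** *Assume (I), (P) and (C). For every $d$ and every $\epsilon\in(0,1)$,*
$$
\liminf_{k\to\infty}R_k(d,\epsilon)\ \ge\ \frac{R_{\rm sel}(d)}{\log2}\ \ge\ \frac{R(d)}{\log 2}.\tag{5}
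$$
*Consequently, if (II)–(V) also hold, then (2) holds. For all large $k$ it holds with no remainder term.*

The theorem covers every pool size, every randomized algorithm and every choice of optimal strategy in the definition of $V$. It also shows that, in these units, (2) remains true with any nonnegative constant in place of $V$.

The value of $V$ matters once the factor $\log2$ is no longer available. The next theorem treats that situation: dividing (6) by $\log2$ expresses both $R(d)$ and $\sqrt V$ in bits. The proof is in Appendix A.3.

**Theorem 4.3.** *Assume (I)–(V), (P) and (C). Suppose that $V$ is well defined, in the sense that all optimal strategies give the same value. Then*
$$
(\log 2)\,R_k(d,\epsilon)\ \ge\ R(d)+\sqrt{\frac Vk}\,Q^{-1}(\epsilon)-O(\theta_k).\tag{6}
$$
*Here $\theta_k=(\log k)/k$ if $\mathbb E[v(U,T)]>0$ under every optimal strategy, or if $v\equiv0$. Otherwise $\theta_k=((\log k)/k)^{2/3}$.*

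The exponent $2/3$ cannot be improved, as we prove in Appendix B.2.

**Proposition 4.4.** *There is a problem satisfying the hypotheses of Theorem 4.3, with $V=0$ and $\epsilon=0.9$, such that*
$$
(\log2)\,R_k(d,\epsilon)\le R(d)-ck^{-2/3}
$$
*for some $c>0$ and all large $k$.*

### 4.3 Lower Bound of Generalization Error

Let $D_k(R_0,\epsilon):=\inf\{d':R_k(d',\epsilon)\le R_0\}$ be the least distortion attainable at rate $R_0$. Theorem 4.2 bounds it without any differentiability assumption. The proof is in Appendix A.4.

**Corollary 4.5.** *Assume (I), (II), (IV), (P) and (C), and let $R_0=R(d)$. There is $c>0$ such that $D_k(R_0,\epsilon)\ge d+c$ for all large $k$.*

Under our conventions this implies [SU, Theorem 4.5], whose right side is at most $d+O(k^{-1/2})$.

## 5. Related Work

The learning model and the statement (2) are due to [SU], who build on Sugiyama and Uchida (2026b). Noisy source coding goes back to Dobrushin and Tsybakov (1962). Its dispersion was found by Kostina and Verdú (2016, Theorem 5) for finite alphabets. They assume that the optimal output support is locally constant and that the rate-distortion function is twice continuously differentiable in the law of the observation. The variance decomposition (10) below is the analogue of their Proposition 1.

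Inequality (5) is a strong converse of a classical kind, and Lemma 4.1 is textbook type counting (Csiszár and Körner, 2011). The closest argument is that of Wu and Joudeh (2025, Section IV), who count observations by their joint type with a codeword to obtain the strong converse exponent for noisy sources. Their theorem and that of Kostina and Verdú allow arbitrary test channels, whereas (1) is constrained by $T\subseteq U$ and by $\mathcal A$.

The proof of Theorem 4.3 uses the optimality conditions of Csiszár (1974) and an error bound of the kind introduced by Hoffman (1952). We derive both in the form needed. Zhou (2026) combines an optimality gap with a conditional Gaussian approximation for the Wyner–Ziv problem, and also treats optimizers with different variances. The preprint arXiv:2612.18691 uses Lagrange multipliers to connect the divergence $F$ to an i.i.d. sum. The order $k^{-2/3}$ in Proposition 4.4 parallels the exotic channels of Polyanskiy, Poor and Verdú (2010).

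We claim no novelty for these tools. What this paper adds is the reduction of (2) to a first-order counting argument, the treatment of the constrained problem in Theorem 4.3, and the counterexamples.

## 6. Conclusion and Future Work

Under the conventions of its original proof, the label complexity bound of [SU] follows from counting, Chebyshev's inequality and compactness. Without those conventions it is false. With all quantities in bits, the same count gives the dispersion term, with the stated remainder outside a degenerate case in which that remainder can fail.

**Future Work:** Convention (P) excludes learners that share information between pools. Proposition 3.1 shows that a lower bound for such learners needs a leading term other than (1).

## Impact Statement

This work is theoretical. It clarifies the conditions under which an existing lower bound on labeling cost can be applied.

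## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Lemma 4.1

Fix a value $t^k$ of $T^k$ and a value $\mu$ of $\pi$. If $(u^k,t^k)$ has joint type $\mu$, then
$$
\prod_iP(u_i)=e^{-kF(\mu)}\prod_i\mu(u_i|t_i).
$$
The last product sums to at most $1$ over $u^k$. Hence $\mathbb P[T^k=t^k,\pi=\mu]\le e^{-kF(\mu)}$. Now sum over the at most $e^{kr}$ values of $t^k$ and the at most $(k+1)^{|\Omega|}$ types $\mu$ with $F(\mu)>r+\gamma$. ∎

### A.2 Proof of Theorem 4.2

Put $r_k:=(\log2)R_k(d,\epsilon)$ and $r:=\liminf_k r_k$. We may assume $r<\infty$ and pass to a subsequence on which $r_k$ is finite and tends to $r$. For each $k$, take a selection with the fewest labels. By (C), $T^k$ takes at most $e^{kr_k}$ values.

Let $\gamma=k^{-1/3}$. Each of the events
$$
F(\pi)\le r_k+\gamma,\qquad \|\pi_U-P\|_2\le\gamma,\qquad |N|\le\gamma
$$
has probability tending to $1$. For the first, this is Lemma 4.1. For the other two it is Chebyshev's inequality, since $\mathbb E\|\pi_U-P\|_2^2\le1/k$ and $\mathbb EN^2\le L^2/k$.

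By (3), the event $\pi\rho+N\le0$ has probability at least $1-\epsilon>0$. For large $k$, some outcome therefore lies in all four events. Its joint type $\mu_k$ satisfies
$$
F(\mu_k)\le r_k+\gamma,\qquad\|(\mu_k)_U-P\|_2\le\gamma,\qquad\mu_k\rho\le\gamma.
$$
A limit point $\mu$ of $(\mu_k)$ has $F(\mu)\le r$, $\mu_U=P$ and $\mu\rho\le0$. Thus $r\ge R_{\rm sel}(d)$, and (4) gives (5).

Under (IV) we have $0<R(d)<\infty$, so $R(d)/\log2>R(d)$. Since $\sqrt{V/k}\,Q^{-1}(\epsilon)\to0$, it follows that
$$
R_k(d,\epsilon)\ge R(d)+\sqrt{V/k}\,Q^{-1}(\epsilon)
$$
for all large $k$. This proves (2). ∎

### A.3 Proof of Theorem 4.3

We use linear programming duality and two classical inequalities. Let $X_i$ be independent centered variables with total variance $s^2$, and let $Z$ be standard Gaussian.

- **Bernstein.** If $|X_i|\le L$, then $\mathbb P\big[|\sum_iX_i|>s\sqrt{2x}+Lx\big]\le2e^{-x}$ for $x>0$.
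- **Berry–Esseen.** If $s>0$, the distribution functions of $\sum_iX_i$ and $sZ$ differ by at most $C_0s^{-3}\sum_i\mathbb E|X_i|^3$, where $C_0$ is an absolute constant.

Write $R=R(d)$. The letter $C$ denotes constants that depend neither on $k$ nor on the selection. If $R_{\rm sel}(d)>R$, then (5) already implies (6). So assume that $R_{\rm sel}(d)=R$, and let $\mu^*$ attain this minimum.

**Step 1: A decomposition of $F$.** By (4) and convexity, $F(\mu)+\lambda\mu\rho\ge R$ whenever $\mu_U=P$. It follows that $\mu^*\rho=0$ and that equality holds at $\mu^*$.

For a distribution $q$ on subsets, put
$$
\jmath_q(u):=-\log\sum_{t\subseteq u}q(t)e^{-\lambda\rho(u,t)}.
$$
Consider $D(\mu\|P\times q)+\lambda\mu\rho$ subject to $\mu_U=P$. Its minimum over $q$ is $F(\mu)+\lambda\mu\rho$, attained at $q=\mu_T$. Its minimum over $\mu$ is $P\jmath_q$, by the log-sum inequality. Hence $\min_qP\jmath_q=R$, attained at $q=\mu_T^*$. Fix this $q$, and set
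$$
\jmath:=\jmath_q,\qquad K(u,t):=P(u)e^{\jmath(u)-\lambda\rho(u,t)}\quad\text{for }(u,t)\in\Omega.
$$
The derivative of $P\jmath_q$ in the direction from $q$ to the point mass at $t$ equals $1-\sum_uK(u,t)$, and it is nonnegative by minimality.

Thus, for every distribution $\mu$ on $\Omega$, the measure $\hat\mu(u,t):=\mu_T(t)K(u,t)$ has mass at most $1$. With $\Delta(\mu):=\sum\mu\log(\mu/\hat\mu)$, the definition of $K$ gives
$$
F(\mu)=\mu\jmath-\lambda\mu\rho+\Delta(\mu).\tag{7}
$$
Moreover, $\log x\ge2(1-x^{-1/2})$ gives
$$
\Delta(\mu)\ \ge\ 2-2\sum\sqrt{\mu\hat\mu}\ \ge\ \sum\big(\sqrt\mu-\sqrt{\hat\mu}\big)^2\ \ge\ \tfrac14\|\mu-\hat\mu\|_2^2.\tag{8}
$$

**Step 2: Control of the variance.** Consider the polytope
$$
\Pi:=\{\mu\ge0:\ \mu_U=P,\ \mu\rho=0,\ \mu-\hat\mu=0\}.\tag{9}
$$
It contains $\mu^*$, because (7) gives $\Delta(\mu^*)=0$.

Every $\mu\in\Pi$ is a strategy with mean distortion $d$, and by (7) it satisfies $R\le I(U;H)\le I(U;T)=R$. So it is optimal in (1), and $I(U;T|H)=0$. Almost surely, then, $P_{U|H}=P_{U|T,H}=P_{U|T}=K(\cdot,T)$. This gives
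$$
\tilde\jmath=\jmath(U)+\lambda\big(\mathsf d(W;H)-d-\rho(U,T)\big).
$$
The second term is centered given $(U,T)$, so
$$
V=\operatorname{Var}\jmath(U)+\lambda^2\mu v.\tag{10}
$$
Since $V$ is well defined, $\mu v$ takes a single value $\sigma^2$ on $\Pi$.

Write the equations in (9) as $B\mu=a$. Duality for the minimum and the maximum of $\mu v$ over $\Pi$ provides vectors $y_\pm$ with $B^\top y_-\le v\le B^\top y_+$ and $y_\pm\cdot a=\sigma^2$. For any distribution $\mu$, the number $\mu v-\sigma^2$ then lies between $y_-\cdot(B\mu-a)$ and $y_+\cdot(B\mu-a)$. By (8),
$$
|\mu v-\sigma^2|\le C\Big(\|\mu_U-P\|_2+|\mu\rho|+\sqrt{\Delta(\mu)}\Big).\tag{11}
$$

**Step 3: The joint type of a good selection.** Let $k$ be large and $\delta:=\sqrt{(\log k)/k}$. Take an $(n,d,\epsilon)$ selection and put $r:=(bn/k)\log2$. We may assume $r\le R+\delta$, since otherwise $r$ already exceeds the right side of (6).

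Let $G$ be the event
$$
F(\pi)\le r+C\delta^2,\qquad\|\pi_U-P\|_2\le C\delta,\qquad\pi\rho\le C\delta.
$$
It is determined by $(U^k,T^k)$. Apply Lemma 4.1, and apply Bernstein's inequality with $x=\log k$ to $N$ and to the coordinates of $\pi_U$. For a suitable $C$ we obtain
$$
\mathbb P[G,\ \pi\rho+N\le0]\ge1-\epsilon-C/k.\tag{12}
$$
Write $\Delta=\Delta(\pi)\ge 0$. On $G$, identity (7) gives
$$
\pi\jmath-\lambda\pi\rho+\Delta\le r+C\delta^2.\tag{13}
$$
Also $\pi\jmath\ge R-C\delta$ on $G$, so $\Delta-\lambda\pi\rho\le C\delta$. Together with $\pi\rho\le C\delta$, this yields $\Delta\le C\delta$ and $|\pi\rho|\le C\delta$. By (11), uniformly on $G$,
$$
|\pi v-\sigma^2|\le C(\delta+\sqrt\Delta)=o(1).\tag{14}
$$

**Step 4: Replacing the noise.** Let $Z$ be a standard Gaussian independent of everything else. We claim that
$$
\mathbb P\Big[\pi\jmath+\frac{\lambda\sigma Z}{\sqrt k}\le r+C\theta_k\Big]\ge1-\epsilon-\frac C{\sqrt k}.\tag{15}
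$$

Suppose first that $\sigma>0$. On $G$ we have $\pi v\ge\sigma^2/2$. Berry–Esseen, applied given $(U^k,T^k)$, lets us replace $N$ in (12) by $Z\sqrt{\pi v/k}$ at a cost $C/\sqrt k$. At a further cost $2/k$, we may require $|Z|\le\sqrt{2\log k}$. Then (14) and the AM–GM inequality give
$$
\frac{\lambda|Z|}{\sqrt k}\,\big|\sqrt{\pi v}-\sigma\big|\le C\delta(\delta+\sqrt\Delta)\le\Delta+C'\delta^2.
$$
On the resulting event, $-\lambda\pi\rho+\Delta\ge\lambda\sigma Z/\sqrt k-C'\delta^2$. Substituting into (13) proves (15), since $\delta^2\le\theta_k$.

If $v\equiv0$, then $N=0$ and $\sigma=0$, so (15) follows directly from (12) and (13).

In the remaining case, $\sigma=0$ and $\theta_k=\delta^{4/3}$. By Bernstein's inequality, (14) and Young's inequality, the following holds on $G$ outside an event of probability at most $2/k$:
$$
\lambda|N|\le C\big(\delta\sqrt{\pi v}+\delta^2\big)\le C'\big(\delta^{3/2}+\delta\Delta^{1/4}\big)\le\Delta+C''\delta^{4/3}.
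$$
Again (12) and (13) give (15).

**Step 5: Conclusion.** The variable in (15) is distributed as the average of $k$ independent copies of $\jmath(U)+\lambda\sigma Z$. Each copy has mean $R$, variance $V$ by (10), and a finite third moment.

If $V=0$, the variable equals $R$, so (15) gives $r\ge R-C\theta_k$. If $V>0$, Berry–Esseen gives
$$
r+C\theta_k\ge R+\sqrt{V/k}\;Q^{-1}\big(\epsilon+C/\sqrt k\big).
$$
Since $Q^{-1}$ is Lipschitz near $\epsilon$, (6) follows. ∎

### A.4 Proof of Corollary 4.5

The convex function $R(\cdot)$ is continuous at $d$, and $R_0>0$. Choose $c>0$ with $R(d+c)>R_0\log2$. By (5), $R_k(d+c,\epsilon)>R_0$ for large $k$. As $R_k(\cdot,\epsilon)$ is nonincreasing, $D_k(R_0,\epsilon)\ge d+c$. ∎

## Appendix B. Counterexamples

### B.1 Proof of Proposition 3.1

Let $W$ be uniform on $\{0,1\}$, and let the pool be the single sample $(X,Y)=(W,W)$. Thus $b=m=1$. The algorithm returns the identity function if its training set contains $(1,1)$, and the zero function otherwise. Use the zero-one loss. The identity then has distortion $0$, and the zero function has distortion $w$.

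Suppose a single-pool strategy labels $(1,1)$ with probability $p$. With $\mathsf h$ denoting binary entropy,
$$
\mathbb E[\mathsf d]=\frac{1-p}2,\qquad I(U;H)=\mathsf h(p/2)-\frac{\mathsf h(p)}2,\qquad\frac{\mathrm dI}{\mathrm dp}=\frac12\log\frac{2-p}{1-p}>0.
$$
So $d_{\min}=0$, $d_{\max}=1/2$, and the optimum is $p=1-2d$. This gives
$$
R(d)=\mathsf h(\tfrac12-d)-\tfrac12\mathsf h(2d),\qquad\lambda=\log\frac{1+2d}{2d}.
$$
The variable $\tilde\jmath+\lambda d$ equals $\log\frac2{1+2d}$ when $W=0$, and $\log2$ when $W=1$. Hence $V=\frac14\log^2(1+2d)>0$, and (I)–(V) hold. Take $d=0.01$, for which $R(d)>0.64$.

*Part 1.* Label the first $n$ pools, which satisfies (C). With probability $1-2^{-n}$, the shared hypothesis is the identity and has distortion $0$. A constant $n$ with $2^{-n}\le\min(\epsilon,d)$ therefore meets both the excess-distortion criterion and the mean-distortion criterion. Thus $R_k(d,\epsilon)=O(1/k)$, and the operational limit is $0$. This contradicts (2). For $\epsilon<1/2$ it also contradicts (2) with leading term $0$, because $\sqrt V\,Q^{-1}(\epsilon)>0$.

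*Part 2.* Label $\lceil k/2\rceil$ pools, giving priority to those with $W_i=1$. Under (P), the distortion is at most $\max\{0,\frac1k\sum_iW_i-\frac12\}$, which tends to $0$ in probability. Hence $\limsup_kR_k(d,\epsilon)\le1/2<R(d)$. ∎

Under both (P) and (C), labeling an initial segment of the pools gives $\limsup_kR_k(d,\epsilon)\le1-2d$ in this example. So Theorem 4.2 is not vacuous.

### B.2 Proof of Proposition 4.4

In this subsection all information quantities are in bits, so the goal is $R_k(d,0.9)\le R(d)-ck^{-2/3}$.

**The problem.** Let $W$ be uniform on $\{0,1\}$, and let the pool consist of two copies of $(W,W)$. Thus $b=1$ and $m=2$. Put $\tau=\emptyset$ if nothing is selected, and $\tau=W$ otherwise.

The algorithm returns $h_\emptyset$ if $\tau=\emptyset$, and $h_1$ if $\tau=1$. If $\tau=0$, it returns $h_+$ or $h_-$ with equal probability. With $\kappa=(3/4,1/4)$, set
$$
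\mathsf d(w;h_\emptyset)=1-\log_2\kappa(w),\qquad\mathsf d(w;h_1)=1,\qquad\mathsf d(w;h_\pm)=1\pm1.
$$
Since $H$ determines $\tau$, we have $I(U;H)=I(W;\tau)$. For a law $\mu$ of $(W,\tau)$, write $F(\mu)=D(\mu\|P_W\times\mu_\tau)$. Direct computation gives
$$
F(\mu)+\mathbb E_\mu[\mathsf d]=2+\mu_\tau(\emptyset)\,D(\mu_{W|\tau=\emptyset}\|\kappa).\tag{16}
$$

Let $\mu^*$ give masses $\frac12,\frac16,\frac13$ to $(0,\emptyset),(1,\emptyset),(1,1)$. Let $d=1+\frac23\mathsf h(\frac14)$ be its mean distortion. By (16), $R(d)=2-d\approx0.459$.

Any optimizer has mean distortion $d$ and makes the last term of (16) vanish. This forces $\mu_{W|\tau=\emptyset}=\kappa$ and $\mu_\tau(\emptyset)=2/3$, so it equals $\mu^*$.

Moving a small mass $s$, of either sign, from $(1,1)$ to $(1,\emptyset)$ changes the mean distortion by $2s$ and the last term of (16) by $O(s^2)$. Hence $\lambda=1$. Under $\mu^*$ we have $\tilde\jmath\equiv2-d$, so $V=0$. All hypotheses of Theorem 4.3 hold.

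**The selection.** Let $\alpha=\eta k^{-1/3}$ for a small constant $\eta>0$. For each type of $W^k$ within $\alpha$ of the uniform law, construct a joint type $\mu$ from $\mu^*$ as follows.

1. Adjust the masses at $(0,\emptyset)$ and $(1,\emptyset)$ to match the given type.
2. Move mass $\alpha$ from $(0,\emptyset)$ to $(0,0)$.
3. Move mass between $(1,1)$ and $(1,\emptyset)$ to make the mean distortion $d+\sqrt{\alpha/k}$.
4. Round to multiples of $1/k$, keeping the marginal of $W$.

For large $k$ we have $\|\mu-\mu^*\|_2\le C\alpha$, with $C$ independent of $\eta$. By (16),
$$
I_\mu(W;\tau)\le F(\mu)\le R(d)-\big(\sqrt\eta-C'\eta^2\big)k^{-2/3}+O(1/k).
$$
For small $\eta$ and large $k$, this is at most $R(d)-2ck^{-2/3}$ with $c>0$.

We now use the usual type covering argument (Csiszár and Körner, 2011). Fix $w^k$ of type $\mu_W$. By the standard bounds on the sizes of type classes, a uniformly random sequence of type $\mu_\tau$ has joint type $\mu$ with $w^k$ with probability at least $(k+1)^{-6}2^{-kI_\mu}$. A list of $\lceil k(k+1)^62^{kI_\mu}\rceil$ independent such sequences therefore misses $w^k$ with probability at most $e^{-k}<2^{-k}$. So some list of this size contains a match for every $w^k$ of type $\mu_W$.

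Put $n=\lfloor kR(d)-ck^{1/3}\rfloor$. If the type of $W^k$ is within $\alpha$ of uniform, choose a matching $\tau^k$ from its list. This sequence has $k/3+o(k)$ nonempty entries. Label one sample from each of those pools, and then second copies, in order, until exactly $n$ labels are used. This is possible because $1/3<R(d)<2/3$.

For any other $W^k$, label the first $n$ samples in pool order. This adds at most $2^{\lceil n/2\rceil}$ values of $T^k$. There are at most $k+1$ lists, so for large $k$ the total number of values is at most $2^n$, and (C) holds.

**The success probability.** With probability tending to $1$, the type of $W^k$ is within $\alpha$ of uniform. The total distortion is then $kd+\sqrt{k\alpha}+O(1)$ plus a sum of $k\alpha+O(1)$ independent random signs. By the central limit theorem, it is at most $kd$ with probability tending to $Q(1)>0.1$.

The strategy is therefore an $(n,d,0.9)$ selection for large $k$, and $R_k(d,0.9)\le n/k\le R(d)-ck^{-2/3}$. ∎
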